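# Grid Cells Are Optimal Among All Rate Codes for Testing Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ost and Reynaud-Bouret evaluate a neural code by the time it needs to tell two exactly known positions apart. We let each position be uncertain by a fraction $\varepsilon$ of their distance, and we optimize over all tuning curves, in any dimension. For $n$ Poisson neurons, resolution $\rho\ge e^{-cn}$ and error $\alpha$, the minimax time is of order
$$n^{-1}\big[\log(1/\alpha)+\log(1/\rho)\min\{1,\log\alpha/\log\varepsilon\}\big].$$
One grid code, with periods in geometric progression, attains this rate for all $\varepsilon$ and $\alpha$ at once. This holds for every ratio outside a set of Hausdorff dimension zero, and it fails for integer ratios. For the task of recognizing one place against all others, we determine the asymptotically feasible reaction time curves with the exact constant, and we show that grid codes realize all of them.

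## 1 Introduction

A grid cell fires when the animal is near a node of a hexagonal lattice [2]. These cells are grouped in modules that share a period, and successive periods are roughly in geometric progression, with a ratio close to $1.4$ [3]. A central theoretical question is what this arrangement is best at.

The usual answer is precision. With $n$ neurons a grid code resolves exponentially many positions, far more than place cells do [4, 5, 6]. The ratio and the module sizes have been optimized within families of grid codes [7, 8], and arguments have been given for non-harmonic periods [9, 10]; see [11] for a review. But precision does not single out grid cells, since random tuning curves also reach exponential precision [12].

Ost and Reynaud-Bouret [1] proposed to measure instead the time needed to decide between two given positions. They worked on a circle, with two-valued tuning curves and periods that divide one another. Their results suggested that place cells keep an advantage for distant positions. They left open whether a grid code can be optimal at all distances, and what happens in higher dimension, for non-integer ratios and for general tuning curves.

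We remove these restrictions and add one parameter. A rat that returns to a place is never at exactly the same point, so its decision should tolerate small displacements. Below, positions lie in $\mathbb S=[0,1]^d$, and a code $f$ is any family of $n$ tuning curves with values in $[1,\mu]$.

> **Definition 1.1.** Let $\varepsilon\in[0,1/4]$ and $\alpha\in(0,1/4]$. The *discrimination time* $T(f,\rho,\varepsilon,\alpha)$ is the infimum of the observation times with the following property. For all $s_1,s_2\in\mathbb S$ at distance $r\ge\rho$, some test answers "$i$" with probability at least $1-\alpha$ whenever the true position $s$ satisfies $|s-s_i|\le\varepsilon r$, for $i=1,2$.

For $\varepsilon=0$ this is the notion of [1].

**Problem 1** is to find the smallest discrimination time over all codes.

**Problem 2** is adaptation. The rat does not know in advance how distant, how sharply defined or how costly its next alternatives will be. Can one code be optimal for all $\varepsilon$ and $\alpha$? Which curves $\rho\mapsto T$ are possible?

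> **Definition 1.2.** Let $\varepsilon\in[0,1/2]$ and $\alpha,\beta\in(0,1/4]$. The *recognition time* $T^{\rm rec}(f,\rho,\varepsilon,\alpha,\beta)$ is the infimum of the observation times with the following property. For all $s_1\in\mathbb S$ and $r\ge\rho$, some test accepts with probability at least $1-\beta$ whenever $|s-s_1|\le\varepsilon r$, and with probability at most $\alpha$ whenever $|s-s_1|\ge r$.

Here the rat asks whether it is at a known place or anywhere else.

**Problem 3** is to find the best recognition time with its exact constant.

To describe the answers, put
$$L=\log\frac1\rho,\qquad a=\log\frac1\alpha,\qquad \ell=\log\frac1\varepsilon,\qquad \kappa=\min\Big\{d,\frac a\ell\Big\}.$$

For $L\le cn$, the minimax discrimination time is of order $(a+\kappa L)/n$. A single geometric grid code attains it for all $\varepsilon$ and $\alpha$, for almost every ratio (Theorem 4.2). By changing its module sizes and using a constant factor more cells, it matches any competing code at all distances simultaneously.

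Problem 3 has an exact answer (Theorem 4.4). Let $R_\mu$ be the capacity of the Poisson channel. Asymptotically, recognition at every distance $\rho^x$, $0\le x\le1$, in time $h(x)\kappa L/(R_\mu n)$ is possible if and only if
$$\int_0^1\frac{dx}{h(x)}\le1 .$$
Whenever it is possible, a grid code does it.

These requirements are selective. Integer ratios lose an unbounded factor (Proposition 4.3). An isotropic code can be optimal only if the squared distance between its population responses grows roughly like the logarithm of physical distance (Theorem 3.3). This excludes unstructured random codes.

Several ingredients are borrowed. The two tasks are related to tolerant testing [13] and to identification via channels [14]. The lower bound combines Massey's guessing inequality [15], a digit-by-digit argument like that for augmented indexing [16], and a telescoping argument like that of priority encoding [17]. The constant $R_\mu$ is due to Kabanov [18] and Davis [19], and Wyner [20] reached it with nearly orthogonal codewords. The arithmetic input is the argument of Erdős [21] and Kahane [22].

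Section 2 gives the model. Section 3 treats general codes and Section 4 grid codes. Section 5 is a discussion, and auxiliary results are in Section 6.

## 2 Discrimination time

### 2.1 Model and notation

Fix $\mu>1$. A code is a measurable map $f=(f_1,\dots,f_n):\mathbb S\to[1,\mu]^n$. At position $s$ the neurons emit independent Poisson processes with rates $f_i(s)$. We write $Y_T$ for the spikes in $[0,T]$, together with an independent seed if tests are randomized.

Let $H=\max\{a,\ell\}$, so that $a/H\le\kappa\le da/H$. If $\varepsilon=0$, then $H=\infty$ and $\kappa=0$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and $\mu$ and, for grid codes, on the lattice, the field and the ratio.

For $p\in(0,1)$ set
$$\nu=1+p(\mu-1),\qquad R(p)=p\mu\log\mu-\nu\log\nu .$$
Let $p_*$ correspond to $\nu_*=e^{-1}\mu^{\mu/(\mu-1)}$, and let $R_\mu=R(p_*)$. Then
$$x\log(x/\nu_*)-x+\nu_*\le R_\mu\qquad(1\le x\le\mu),\tag{2.1}$$
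because the left side is convex and equals $R_\mu$ at both endpoints.

**Grid codes.** Fix a lattice $\Gamma\subset\mathbb R^d$, for instance the hexagonal one. Fix a field $F\subset\mathbb R^d/\Gamma$ of normalized measure $p\in(0,1)$ whose boundary has measure zero. We assume that
$$\varphi(y):=|F\setminus(F+y)|>0\quad\text{for }y\notin\Gamma .$$
The function $\varphi$ is continuous, even and subadditive, with mean $p(1-p)$. Applying subadditivity to the multiples of a small $y$ gives
$$\varphi(y)\ge c\operatorname{dist}(y,\Gamma).\tag{2.2}$$

Module $j\ge0$ has a similarity matrix $A_j$ and $n_j$ cells. A cell with phase $z$ is *active* at $y$ if $y-z\in F$. It fires at rate $\mu$ if it is active at $A_js$, and at rate $1$ otherwise. The code is *geometric with ratio* $\theta>1$ if $A_j=\theta^j\,\mathrm{Id}$.

A module is *$\eta$-regular* if, for all $y,y'$, the proportion of its cells active at both points is within $\eta$ of $p-\varphi(y-y')$. Small neighbourhoods of the boundaries of the sets $(y-F)\cap(y'-F)$ have uniformly small measure. Hence any equidistributed sequence of phases gives $\eta$-regular modules of every size $n_j\ge n_0(\eta)$.

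### 2.2 Two elementary bounds

A test that recognizes $s_1$ at distance $|s_1-s_2|/2$ also discriminates $s_1$ from $s_2$. Thus
$$T(f,\rho,\varepsilon,\alpha)\le T^{\rm rec}(f,\rho/2,2\varepsilon,\alpha,\alpha).\tag{2.3}$$

Next, suppose that $f(s_1)$ and $f(s_2)$ differ in $\Delta$ coordinates. The Kullback–Leibler divergence between the two laws is at most $T\Delta(\mu-1)\log\mu$. By [23, Theorem 2.2], a test with both errors at most $\alpha\le1/4$ requires a divergence of at least $\max\{1/2,a-\log4\}\ge a/4$. So, as in [1],
$$T\ge ca/\Delta\ge ca/n .\tag{2.4}$$

## 3 Results for general codes

### 3.1 Lower bound on the minimax discrimination time

Each test returns only one bit. We show that the existence of all the tests at one scale forces about $a$ nats of information into that scale, and that the scales share a common budget.

**Theorem 3.1.** *Let $\varepsilon>0$, and let $J\ge1$ and $M\ge2$ be integers such that*
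$$M^d\ge\max\{1/\alpha,\ JM^{d/J}\varepsilon^{-d}\}.\tag{3.1}$$
*There is $C_d$, depending only on $d$, such that every code with $n$ neurons satisfies*
$$(a-C_d)\sum_{k\ge1}\frac1{T(f,M^{-k},\varepsilon,\alpha)}\le R_\mu n .$$
*The same holds for $T^{\rm rec}$, with $(1-J\beta)a$ in place of $a$.*

*Proof.* Let $S$ be uniform on $\mathbb S$, and let $D_k$ be the $M$-adic cube of side $M^{-k}$ containing $S$. Let $T_1\le\dots\le T_K$ be finite times, with $T_k$ larger than the discrimination (or recognition) time at distance $M^{-k}$. Put $A=a-C_d$ for discrimination and $A=(1-J\beta)a-C_d$ for recognition.

*Step 1: $I(D_k;Y_{T_k}\mid D_{k-1})\ge A$.* Fix $D_{k-1}$. For each of its $M^d$ children $Q$, let $\pi_Q$ be the density of $Y_{T_k}$ given $D_k=Q$.

For $0\le i<J$ let $r_i=M^{-k+i/J}$. Divide every child into $V_i$ congruent cubes of diameter at most $\varepsilon r_i$, where
$$V_i\le C\,(1+\varepsilon^{-d}M^{-id/J}).$$
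Two children that do not touch are at distance at least $r_0$. Their *class* is the largest $i<J$ such that their distance is at least $r_i$. Given $Q$, at most $CM^{(i+1)d/J}$ children $Q'$ have class $i$.

Consider discrimination, and let $Q,Q'$ have class $i$. Any small cube of $Q$ can be tested against any small cube of $Q'$ with errors at most $\alpha$. The minimum of the two corresponding densities therefore has integral at most $2\alpha$. Now $\pi_Q$ and $\pi_{Q'}$ are averages of $V_i$ such densities, and $\min(\sum x_u,\sum y_v)\le\sum_{u,v}\min(x_u,y_v)$ for nonnegative numbers. With $\tilde\pi_Q=\pi_Q$, this gives
$$\int\min(\tilde\pi_Q,\tilde\pi_{Q'})\le2V_i\alpha .\tag{3.2}$$

For recognition, let $E_{Q,i}$ be the set of observations accepted by at least one of the $V_i$ tests at distance $r_i$ centred in the small cubes of $Q$. Put $E_Q=\bigcap_iE_{Q,i}$ and $\tilde\pi_Q=\pi_Q\mathbf 1_{E_Q}$. Then $E_Q$ has $\pi_Q$-probability at least $1-J\beta$. If $Q'$ has class $i$, then $E_Q$ has $\pi_{Q'}$-probability at most $V_i\alpha$. So (3.2) holds again.

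In both cases, (3.1) gives
$$\sum_{Q'}\int\min(\tilde\pi_Q,\tilde\pi_{Q'})\le3^d+C\alpha\,(M^d+JM^{d/J}\varepsilon^{-d})\le C\alpha M^d,$$
with $C$ depending only on $d$. Lemma 6.1 completes Step 1.

*Step 2: summing over the scales.* Let $I_k(T)=I(S;Y_T\mid D_k)$. Mutual information is at most the average divergence from any fixed law. Taking for this law $n$ Poisson processes of rate $\nu_*$ and using (2.1), we get
$$I_k(T)\le R_\mu nT .\tag{3.3}$$

Let $Y'$ be an observation of length $t$, independent of the rest given $S$. Then
$$I_k(T+t)-I_k(T)=I_k(t)-I(Y_T;Y'\mid D_k).$$
This increment lies in $[0,R_\mu nt]$ and is nonincreasing in $T$. So $I_k$ is concave, and $I_k(T)/T$ is nonincreasing. By Step 1 and the chain rule,
$$\sum_{k=1}^K\frac A{T_k}\le\sum_{k=1}^K\frac{I_{k-1}(T_k)-I_k(T_k)}{T_k}\le\frac{I_0(T_1)}{T_1}+\sum_{k=1}^{K-1}\Big(\frac{I_k(T_{k+1})}{T_{k+1}}-\frac{I_k(T_k)}{T_k}\Big).$$
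The last sum is nonpositive, and (3.3) bounds the first term by $R_\mu n$. Finally let each $T_k$ decrease to its infimum. ∎

When all the $T_k$ are equal, the proof uses the model only through (3.3). That inequality remains true if the intensities depend on time and on the past of the whole network, as long as they stay in $[1,\mu]$. The resulting bound therefore also covers temporal codes and recurrent networks.

**Corollary 3.2.** *Every code with $n$ neurons satisfies*
$$\frac a{T(f,1,\varepsilon,\alpha)}+\kappa\int_0^L\frac{du}{T(f,e^{-u},\varepsilon,\alpha)}\le Cn .$$
*In particular, $T(f,\rho,\varepsilon,\alpha)\ge c\,(a+\kappa L)/n$ for $\rho\le1$.*

*Proof.* The first term is bounded by (2.4). For the second we may assume $\varepsilon>0$. A majority vote over a bounded number of successive time intervals reduces the error to $\alpha'=\min\{\alpha,e^{-2C_d}\}$. Apply Theorem 3.1 at level $\alpha'$, with $J=2$ and $M=\lceil\max\{4\varepsilon^{-2},1/\alpha'\}\rceil$. Together with (2.4), it gives
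$$\sum_{k\ge0}\frac1{T(f,M^{-k},\varepsilon,\alpha)}\le\frac{Cn}a .$$
By monotonicity, the integral is at most $\log M$ times this sum. It remains to use $\log M\le CH$ and $\kappa\le da/H$. ∎

### 3.2 What does an optimal code look like?

We now consider codes for which the distance between two population responses depends, up to a small error, only on the distance between the positions.

**Theorem 3.3.** *There is $\sigma>0$, depending only on $d$, with the following property. Let $\varepsilon>0$ and $T>T(f,\rho,\varepsilon,1/4)$. Suppose that a nondecreasing function $D:[0,\infty)\to[0,\mu^2n]$ satisfies*
$$\big|\,|f(s)-f(s')|^2-D(|s-s'|)\big|\le\sigma/T\qquad\text{for all }s,s'.$$
*Then, for all $u\in[1,L]$ outside a set of measure at most $CnT$,*
$$D(2e^{-u})-D(2\varepsilon e^{-u})\ge\frac1{16\,T}.$$

*Proof.* The function $\psi(v)=TD(e^{-v})$ is nonincreasing, with total variation at most $\mu^2nT$. By the Hardy–Littlewood maximal inequality, every $v$ outside a set of measure $CnT/\sigma$ satisfies
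$$\psi(v)-\psi(v+x)\le\sigma x\qquad\text{for all }x>0 .$$
Let $v=u+\ell-\log2$ be such a point. Take two balls $B_1,B_2\subset\mathbb S$ of diameter $e^{-v}$ whose centres are $e^{-u}$ apart.

Fix $i\in\{1,2\}$. Let $g_i$ be the mean of $f$ on $B_i$, and put $\tilde f=f-g_i$. Let $Q_i$ be the law of $Y_T$ for a uniform position in $B_i$, and let $P_i$ be the Poisson law with rates $g_i$.

For independent uniform $s,s'\in B_i$, put $X=\log(e^{-v}/|s-s'|)\ge0$. Then $\mathbb P(X>x\mid s)\le2^de^{-dx}$, and
$$\big|T|f(s)-f(s')|^2-\psi(v)\big|\le\sigma(1+X).\tag{3.4}$$
Centring $|f(s)-f(s')|^2$ in both variables gives $-2\langle\tilde f(s),\tilde f(s')\rangle$. Hence $T\langle\tilde f(s),\tilde f(s')\rangle\le\sigma(C+X)$, and for small $\sigma$,
$$1+\chi^2(Q_i\|P_i)=\mathbb E\exp\Big(T\sum_k\frac{\tilde f_k(s)\tilde f_k(s')}{g_{i,k}}\Big)\le\mathbb E\,e^{T\langle\tilde f(s),\tilde f(s')\rangle}\le1+C\sigma .$$
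For the first inequality, expand the exponential: each monomial has an expectation that is a square, and $g_{i,k}\ge1$.

So, for small $\sigma$, the total variation distance between $Q_i$ and $P_i$ is at most $1/8$. That between $Q_1$ and $Q_2$ is at least $1/2$, because the balls can be discriminated. Thus $P_1$ and $P_2$ are at distance at least $1/4$, and Pinsker's inequality gives $T|g_1-g_2|^2\ge1/8$.

Finally, $|g_1-g_2|^2$ is the mean of $|f(s)-f(s')|^2$ over $B_1\times B_2$, minus half its means over $B_1\times B_1$ and $B_2\times B_2$. By (3.4),
$$1/8\le TD(2e^{-u})-\psi(v)+C\sigma .$$
The constant here depends only on $d$, and we take $C\sigma\le1/16$. ∎

Suppose that such a code is within a factor $A$ of the rate $L/(n\ell)$, where $A\ll\ell\ll L$. Then most windows of width $\ell$ on the logarithmic scale contribute at least $cn\ell/(AL)$ to $D$, which is their proportional share up to the factor $A$. By contrast, if $D$ is constant beyond a correlation length of order $\rho$, then $T\ge cL/n$ for all $\ell\le L/2$. Such a code gains nothing from a small tolerance.

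## 4 Results for grid cells code

### 4.1 A test built from linear scores

Fix a ball $B$ in $\mathbb S$ and integers $1\le K\le j_1$. Suppose that the modules $j<j_1$ are $\eta$-regular and have at least $n'$ cells each. Let $\mathcal X\subset B$ be a finite set such that every $s\in B$ has some $x\in\mathcal X$ with
$$\varphi(A_j(s-x))\le\eta\qquad\text{for all }j<j_1 .\tag{4.1}$$

Observe module $j$ for a time $\tau/n_j$, which is at most $\tau/n'$. Let $N_i$ be the spike counts, and define the score
$$Z_j(x)=\sum_{i\text{ in module }j}\Big(N_i\log\frac{f_i(x)}\nu-\frac\tau{n_j}\big(f_i(x)-\nu\big)\Big).$$
The *window of length $k$* is $\{j_1-k,\dots,j_1-1\}$. Given $\gamma>0$, the test accepts if there is $x\in\mathcal X$ whose total score on the window of length $k$ is at least $k\tau(R(p)-\gamma)$ for **every** $k\in[K,j_1]$. The long windows serve to reject distant positions that happen to resemble $x$ in the finest modules.

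Call $s$ *$\delta$-separated* if, for every $x\in\mathcal X$, the average of $\varphi(A_j(s-x))$ is at least $\delta$ on some window of length $k\in[K,j_1]$.

**Proposition 4.1.** *Let $0<\gamma<\min\{1,R(p)/2\}$, and let $\eta\le c\gamma$ with $c$ small enough.*

1. *If $s\in B$, the test rejects with probability at most $e^{-c\gamma^2\tau K}$.*
2. *If $s$ is $\delta$-separated and $\delta(\mu-1)\log\mu\ge2\gamma$, the test accepts with probability at most $|\mathcal X|e^{-c\gamma^2\tau K}$.*
3. *If $s$ is $(p(1-p)-\eta)$-separated, the test accepts with probability at most $|\mathcal X|e^{-(R(p)-2\gamma)\tau K}$.*

*Proof.* Fix $s$ and $x$, and write $Z_j=Z_j(x)$ and $\varphi_j=\varphi(A_j(s-x))$. The $Z_j$ are independent. Regularity and the Laplace transform of the Poisson law give
$$\mathbb E_sZ_j=\tau\big[R(p)-\varphi_j(\mu-1)\log\mu+O(\eta)\big],\tag{4.2}$$
$$\log\mathbb E_se^{Z_j}=\frac\tau{n_j}\sum_i\frac{(f_i(s)-\nu)(f_i(x)-\nu)}\nu=\tau\Big[\frac{(\mu-1)^2}\nu\big(p(1-p)-\varphi_j\big)+O(\eta)\Big].\tag{4.3}$$
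The weights of the counts are bounded by $\log\mu$ in absolute value, and the total mean count is at most $\mu\tau$. So there is $C_1\ge1$ such that
$$\log\mathbb E_se^{z(Z_j-\mathbb E_sZ_j)}\le C_1\tau z^2\qquad(|z|\le1).$$
Put $\xi_j=Z_j-\tau(R(p)-\gamma)$ and $z=\gamma/(4C_1)$.

For part 1, choose $x$ as in (4.1). Then $\mathbb E_s\xi_j\ge\tau\gamma/2$, so $\mathbb E_se^{-z\xi_j}\le e^{-\tau z\gamma/4}$. The product of the $e^{-z\xi_j}$ over the window of length $k$ is thus a positive supermartingale in $k$. Rejection forces it to exceed $1$ at some $k\ge K$. By the maximal inequality, this has probability at most $e^{-K\tau z\gamma/4}$.

For part 2, fix $x$ and a separating window, of length $k$. By (4.2), the sum of the $\xi_j$ on this window has mean at most $-k\tau\gamma/2$. By Chernoff's bound, it is nonnegative with probability at most $e^{-k\tau z\gamma/4}$. Now sum over $x$.

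For part 3, (4.3) gives $\mathbb E_se^{\sum Z_j}\le e^{k\tau\gamma}$ on a separating window. Apply Markov's inequality and sum over $x$. ∎

### 4.2 Geometric codes are minimax and adaptive

**Theorem 4.2.** *The following holds for every $\theta>1$ outside a set of Hausdorff dimension zero, and for every dimension, lattice and field. Let $\rho\le1/2$.*

1. *If $n\ge CL$, there is a geometric code $g$ of ratio $\theta$, with at most $n$ cells in modules of equal size, such that for all $\varepsilon\in[0,1/4]$ and $\alpha\in(0,1/4]$,*
$$c\,\frac{a+\kappa L}n\le\inf_fT(f,\rho,\varepsilon,\alpha)\le T(g,\rho,\varepsilon,\alpha)\le C\,\frac{a+\kappa L}n .$$
*The infimum is over all codes with $n$ neurons.*

2. *Fix $\varepsilon,\alpha$ and a nondecreasing time budget $b:[0,L]\to(0,\infty)$. Put*
$$\mathcal N(b)=\frac a{b(0)}+\kappa\int_0^L\frac{du}{b(u)} .$$
*A code with $T(f,e^{-u},\varepsilon,\alpha)\le b(u)$ for all $u\in[0,L]$ has at least $c\,\mathcal N(b)$ neurons. Some geometric code of ratio $\theta$ meets this budget with at most $C(\mathcal N(b)+L)$ neurons.*

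*Proof.* Both lower bounds follow from Corollary 3.2. Let $\theta$, $\delta_0$ and $K_0$ be as in Lemma 6.2, and let $K_1\ge K_0$ be a large constant.

**Claim.** There are $\eta,C_0,C>0$ with the following property. Let $u\ge0$, and let $w\in(0,H]$ be finite. If all modules with $j\log\theta\le u+w+C_0$ are $\eta$-regular and have at least $n'$ cells, then
$$T(g,e^{-u},\varepsilon,\alpha)\le\frac{Ca}{wn'} .\tag{4.4}$$

**Proof of the Claim.** By (2.3), it suffices to recognize a ball $B$ with centre $s_1$ and radius $2\varepsilon r$ against $\{|s-s_1|\ge r\}$, for $e^{-u}/2\le r\le\sqrt d$.

Use coordinates in a basis of $\Gamma$. Let $j_0\ge0$ be minimal such that every vector of length at least $\theta^{j_0}r/2$ has a coordinate of absolute value at least $1$. Then $\theta^{j_0}r\le C$. Take
$$K=K_1+\lceil w/\log\theta\rceil,\qquad j_1=j_0+K,$$
so that $j_1\log\theta\le u+w+C_0$.

Let $|s-s_1|\ge r$ and $x\in B$, so that $r/2\le|s-x|\le\sqrt d$. Let $t$ be the largest absolute value of a coordinate of $s-x$. The integer $j'$ with $t\theta^{j'}\in[1,\theta)$ satisfies $-C\le j'\le j_0$. Put $k=j_1-\max\{j',0\}$, which lies in $[K,j_1]$. Lemma 6.2 and (2.2) give
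$$\sum_{j=j_1-k}^{j_1-1}\varphi(\theta^j(s-x))\ge c\,(\delta_0k-C)\ge\delta k$$
for a constant $\delta>0$, once $K_1$ is large. Thus $s$ is $\delta$-separated.

Fix $\gamma$ and $\eta$ as required by part 2 of Proposition 4.1. A net of $B$ of mesh $c\theta^{-j_1}$ satisfies (4.1). Since $\varepsilon e^w\le e^a$, it can be chosen with
$$\log|\mathcal X|\le d\log(1+C\varepsilon e^w)\le Ca .$$
With $\tau=Ca/K$, both errors are at most $\alpha$. This proves the Claim.

For part 1, divide the cells equally among the modules with $j\log\theta\le2L+C_0$. There are at most $CL$ modules, and they can be made regular because $n\ge CL$. This code does not depend on $\varepsilon$ or $\alpha$. With $u=L$ and $w=\min\{L,H\}$, the bound (4.4) is at most
$$\frac{Ca}n\max\Big\{1,\frac LH\Big\}\le C\,\frac{a+\kappa L}n .$$

For part 2, suppose first that $H\ge L$. Then $\kappa L\le da$, and the code of part 1 with $C(a/b(0)+L)$ cells meets the budget.

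If $H<L$, use regular modules for $j\log\theta\le L+H+C_0$, with sizes
$$n_j=n_0(\eta)+\Big\lceil\frac{Ca}{H\,b(u_j)}\Big\rceil,\qquad u_j=\max\{0,\ j\log\theta-H-C_0\}.$$
Then (4.4) with $w=H$ is at most $b(u)$ for each $u$. Since $b$ is monotone,
$$\sum_jn_j\le CL+\frac{Ca}H\Big(\frac H{b(0)}+\int_0^L\frac{du}{b(u)}\Big)\le C(\mathcal N(b)+L).\qquad∎$$

Take $\varepsilon=0$ and $L=n/C$ in part 1. One grid code then discriminates all pairs at distance at least $e^{-n/C}$ in time $Ca/n$. By (2.4), no code improves on this order for any pair. So with non-integer ratios there is a grid code that is adaptive in the sense of [1], even within the class of all codes.

For $\varepsilon>0$, no code is minimax at all distances. By Corollary 3.2, a time at most $A\kappa u/n$ at each distance $e^{-u}$, $u\in[H,L]$, requires $A\ge c\log(L/H)$. Part 2 describes the compromises that remain possible.

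### 4.3 Integer ratios are not optimal

A Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. The integers $2,3,\dots$ and the golden ratio are examples.

**Proposition 4.3.** *Let $\theta$ be a Pisot number, and suppose that $\varphi(y)\le C\operatorname{dist}(y,\Gamma)$, as for convex fields. For small $\rho$, every geometric code of ratio $\theta$ with $n$ cells satisfies $T(g,\rho,\varepsilon,\alpha)\ge c\,aL/n$, whatever its module sizes and phases.*

*Proof.* There is $\lambda<1$ with $\operatorname{dist}(\theta^i,\mathbb Z)\le C\lambda^{|i|}$ for all $i\in\mathbb Z$. Fix $v\in\Gamma\setminus\{0\}$ and let $t_k=\theta^{-k}v$. At least $cL$ integers $k$ satisfy $\rho\le|t_k|\le1/4$.

For $s$ uniform in $[1/4,3/4]^d$, the density of $\theta^js$ modulo $\Gamma$ is bounded uniformly in $j\ge0$. The mean number of cells with different rates at $s$ and $s+t_k$ is therefore at most $C\sum_jn_j\lambda^{|j-k|}$. The sum of these bounds over $k$ is at most $Cn$. So some pair at distance at least $\rho$ differs in at most $Cn/L$ cells, and (2.4) applies. ∎

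Compared with Theorem 4.2, the loss is at least of order $\min\{L,H\}$.

### 4.4 Grid codes attain the exact constant

In this subsection all parameters depend on $n\to\infty$. We assume that $L\to\infty$ and $L\log L=o(n)$, and we fix a sequence $w=o(L)$. A sequence $(\varepsilon,\alpha,\beta)$ with $0<\varepsilon\le1/4$ is *admissible* if
$$\beta\to0,\qquad\log(1/\beta)=o(a),\qquad a+\ell=o(w).$$
The last condition holds for a suitable $w$ as soon as $a+\ell=o(L)$.

Let $h:[0,1]\to(0,\infty)$ be continuous and nondecreasing. A sequence of codes with at most $n$ neurons *achieves $h$* if, uniformly in $x\in[0,1]$,
$$T^{\rm rec}(f,\rho^x,\varepsilon,\alpha,\beta)\le(1+o(1))\,h(x)\,\frac{\kappa L}{R_\mu n}.$$

**Theorem 4.4.**

1. *If some sequence of codes achieves $h$ for one admissible sequence, then $\int_0^1dx/h(x)\le1$.*
2. *If $\int_0^1dx/h(x)\le1$, then one sequence of grid codes achieves $h$ for all admissible sequences. Any lattice and any field of measure $p_*$ can be used.*

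*In particular,*
$$\inf_fT^{\rm rec}(f,\rho,\varepsilon,\alpha,\beta)\sim\frac{\log(1/\rho)}{R_\mu n}\,\min\Big\{d,\frac{\log\alpha}{\log\varepsilon}\Big\},$$
*and grid codes attain this asymptotically. When $a\ge d\ell$, the same statements hold for the discrimination time.*

*Proof. Part 1.* Choose $J\to\infty$ with $J\beta\to0$ and $\log J=o(a)$. The least integer $M$ satisfying (3.1) has
$$\log M\sim\max\{a/d,\ell\}=a/\kappa=o(L).$$
Keep the terms $k\le L/\log M$ in Theorem 3.1. They give a Riemann sum, and we obtain
$$(1-o(1))\,a\cdot\frac L{\log M}\cdot\frac{R_\mu n}{\kappa L}\int_0^1\frac{dx}{h(x)}\le R_\mu n .$$
This is the assertion. The argument applies to both tasks.

*Part 2.* Choose integers $q$ with $q/\log L\to\infty$ and $qL=o(n)$. Use $m=\lceil q(L+w+3)\rceil$ modules, with the matrices $A_j$ of Lemma 6.3. Thus there are $q$ modules per unit of logarithmic scale. Give module $j$
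$$n_j=\Big\lfloor\frac{(1-o(1))\,n}{qL\,h(\min\{1,j/(qL)\})}\Big\rfloor$$
cells. The condition on $h$ lets us choose the $o(1)$, independently of $j$, so that $\sum_jn_j\le n$. Since $\min_jn_j\to\infty$, the modules can be made $o(1)$-regular. The code does not depend on $(\varepsilon,\alpha,\beta)$.

Fix a small $\gamma$, and $\eta$ as in Proposition 4.1. Let $\rho^x/2\le r\le\sqrt d$, and let $B$ have centre $s_1$ and radius at most $2\varepsilon r$. Put
$$v=\begin{cases}\ell&\text{if }a<d\ell,\\ w&\text{if }a\ge d\ell,\end{cases}\qquad K=\lceil qv\rceil,\qquad j_1=K+\max\{0,\lceil q\log(2/r)\rceil\}.$$
In the first case we read only modules that barely resolve $B$. In the second we read far finer ones.

In both cases $v\to\infty$, and for large $n$ we have $\ell\le v\le w$ and $j_1\le q(xL+w+3)$. By uniform continuity of $h$, every module $j<j_1$ has at least
$$n'=(1-o(1))\,\frac n{qL\,h(x)}$$
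cells. Since $\|A_j\|\le e^{j/q}$, there is a net $\mathcal X$ satisfying (4.1) with
$$\log|\mathcal X|\le d(v-\ell)+C(\eta).$$
A point $s$ with $|s-s_1|\ge r$ is at distance at least $r/2$ from $\mathcal X$. By Lemma 6.3, it is $(p_*(1-p_*)-\eta)$-separated for large $n$.

Define $\tau$ by
$$(R_\mu-2\gamma)\,\tau K=a+d(v-\ell)+C(\eta).$$
In both cases the right side is $(1+o(1))\kappa v$. By part 3 of Proposition 4.1, a false acceptance has probability at most $\alpha$. By part 1, a false rejection has probability at most $e^{-c\gamma^2\kappa v}$. This is eventually below $\beta$, since $\kappa v\ge a$. The observation time is at most
$$\frac\tau{n'}=(1+o(1))\,h(x)\,\frac{\kappa L}{(R_\mu-2\gamma)\,n},$$
and $\gamma$ was arbitrary.

If $a\ge d\ell$, then $\kappa v=dw\gg a$, so both errors are eventually below $\alpha$. The statement on discrimination follows from (2.3). The formula for the infimum follows by taking $h$ constant and passing to subsequences. ∎

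For $\mu=30$, the value used in the simulations of [1], one finds $R_\mu\approx8.89$ and $p_*\approx0.39$.

> **Summary of the results on grid cells codes**
>
> 1. For almost every fixed ratio, one geometric code is minimax among all codes, up to a constant, for all tolerances and error levels.
> 2. At a given tolerance and error level, any code with $n$ neurons is matched at all distances in $[\rho,1]$ by a geometric code with $C(n+L)$ neurons.
> 3. Integer ratios lose an unbounded factor.
> 4. With many modules per scale, grid codes attain the exact asymptotic limit for recognition.

## 5 Conclusion, discussion and perspectives

**On the testing point of view.** The tolerance connects testing to estimation. For exact positions, a time of order $1/n$ suffices at any resolution down to $e^{-cn}$. When $\alpha\le\varepsilon^d$, the cost in the regime of Theorem 4.4 is $dL/(R_\mu n)$. This is the time the population needs to transmit the position in full. So testing has a first-order advantage only when $\log\alpha/\log\varepsilon<d$.

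**On the grid cell system.** The two features of the progression of periods play different roles. Spreading the periods evenly on a logarithmic scale supplies, at each distance, cells that separate the two places and ignore displacements within each of them. A typical non-integer ratio makes a fixed fraction of all the modules between these two scales contribute to every decision.

**Place cells versus grid cells.** Adding place cells to a well-chosen grid code saves at most a constant factor, and asymptotically nothing for recognition. In this model, the more natural role of a place cell is to be the output of the test of Section 4.1.

**Limitations and open problems.** Theorem 4.2 does not certify a named ratio such as $3/2$ or $\sqrt2$. The exact constant uses ever denser modules with random orientations, so it predicts neither the observed ratio nor the hexagonal lattice. Theorem 3.3 forces a multiscale structure but not periodicity, and other multiscale codes may be equally good. The exact constant for discrimination when $a<d\ell$ remains open.

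## 6 Auxiliary results

The first lemma is a form of Massey's inequality [15].

**Lemma 6.1.** *Let $D$ be uniform on $N$ values, and let $Y$ have density $\pi_Q$ given $D=Q$. Given sets $E_Q$, put $\tilde\pi_Q=\pi_Q\mathbf 1_{E_Q}$ and $G=\{Y\in E_D\}$. If $\sum_{Q'}\int\min(\tilde\pi_Q,\tilde\pi_{Q'})\le B$ for every $Q$, then*
$$I(D;Y)\ge\mathbb P(G)\log(N/B)-3 .$$

*Proof.* Order the values $Q$ by decreasing $\tilde\pi_Q(Y)$, breaking ties in a fixed way, and let $X$ be the rank of $D$. Then
$$\mathbb E[X\mathbf 1_G]\le\frac1N\sum_{Q,Q'}\int\tilde\pi_Q\,\mathbf 1\{\tilde\pi_{Q'}\ge\tilde\pi_Q\}\le B .$$
A positive integer variable with mean $x$ has entropy at most $1+\log x$. Since $X$ and $Y$ determine $D$, the entropy of $D$ given $Y$ is at most
$$\log2+\mathbb P(G)\Big(1+\log\frac B{\mathbb P(G)}\Big)+(1-\mathbb P(G))\log N .$$
Subtract this from $\log N$. ∎

The next lemma is due to Erdős [21] and Kahane [22]. We include the proof for completeness.

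**Lemma 6.2.** *For every $\theta>1$ outside a set of Hausdorff dimension zero, there are $\delta_0>0$ and $K_0$ such that*
$$\sum_{j=0}^{K-1}\operatorname{dist}(t\theta^j,\mathbb Z)\ge\delta_0K\qquad\text{for all }K\ge K_0,\ t\in[1,\theta].$$

*Proof.* Restrict $\theta$ to an interval $[\theta_1,\theta_2]\subset(1,\infty)$. Write $t\theta^j=k_j+e_j$, with $k_j$ a nearest integer. The map $(x,y)\mapsto y^2/x$ has bounded derivatives where $y/x$ is bounded. Hence
$$|k_{j+2}-k_{j+1}^2/k_j|\le C(|e_j|+|e_{j+1}|+|e_{j+2}|).$$
Let $r_j$ be $k_{j+2}$ minus the integer nearest to $k_{j+1}^2/k_j$. Then $|r_j|$ is at most twice the left side.

If $\sum_{j<K}|e_j|<\delta K$, then $\sum_{j<K-2}|r_j|\le C\delta K$. There are at most $e^{\chi(\delta)K}$ such integer sequences, where $\chi(\delta)\to0$ as $\delta\to0$. Together with the bounded pair $(k_0,k_1)$, such a sequence determines $k_{K-1}/k_{K-2}$, and hence $\theta$ up to $C\theta_1^{-K}$.

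So the set of $\theta$ for which this happens for infinitely many $K$ has dimension at most $\chi(\delta)/\log\theta_1$. An exceptional $\theta$ belongs to this set for every $\delta>0$. ∎

**Lemma 6.3.** *Let $L\to\infty$, $q/\log L\to\infty$ and $m=O(qL)$. There are similarities $A_0,\dots,A_{m-1}$, with $e^{j/q-1}\le\|A_j\|\le e^{j/q}$, that have the following property. For every $\eta>0$ there is $v_0$ such that, for large $L$,*
$$\frac1k\sum_{j=j'}^{j'+k-1}\varphi(A_jt)\ge p(1-p)-\eta$$
*whenever $0<|t|\le\sqrt d$, $j'=\max\{0,\lceil q\log(1/|t|)\rceil\}$ and $qv_0\le k\le m-j'$.*

*Proof.* Let $A_j=e^{j/q-U_j}O_j$, with independent $U_j$ uniform on $[0,1]$ and $O_j$ uniform on the orthogonal group. Then $A_jt$ has the law of $|t|e^{j/q}W$, for a fixed random vector $W$ with a density. By the Riemann–Lebesgue lemma, $\mathbb E\varphi(rW)\to p(1-p)$ as $r\to\infty$.

Fix $j'$ and $k$. The vectors $t$ corresponding to $j'$ satisfy $1\le|t|e^{j'/q}\le C$. So if $v_0\ge1$ is large, the average in the statement has mean at least $p(1-p)-\eta/2$. By Hoeffding's inequality, it falls $\eta/4$ below its mean with probability at most $e^{-\eta^2k/8}$.

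By uniform continuity of $\varphi$, a net of $C(\eta)e^{dk/q}$ such vectors controls all of them up to $\eta/4$. Since $k\ge q$, the total probability of failure is, for large $L$, at most
$$C(\eta)\,m^2e^{-\eta^2q/16}\longrightarrow0 .$$
A diagonal choice of realizations gives the property for every $\eta$. ∎
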